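# Collaborative Ranking on a Map: Delaunay Graphs Decide What Can Be Learned Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

In venue recommendation, each user chooses among the items in some region of a map. For $n$ users, $n$ items and fixed rank, a nearly linear number of such choices is statistically sufficient, whatever the shape of the regions. We show that for polynomial-time learners the shape matters, through a single quantity: the largest number $n^{\delta+o(1)}$ of edges in a Delaunay graph of the regions. For disks, where $\delta=1$, we give an efficient algorithm for the local ranking loss that needs nearly linearly many examples. It allows adversarial data and intransitive preferences. For every geometry with $\delta>1$, including axis-parallel rectangles, we prove that no such algorithm exists unless noisy XOR is easy. When users and regions are drawn independently from known distributions and choices are boundedly skewed, the polynomial-time sample exponent is exactly $(1+\delta)/2$ at every fixed rank, under the same assumption.

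## 1 Introduction

Matrix factorization is a standard tool for ranking items for many users at once, and its training data often consist of local choices. For example, a user who is looking for lunch sees the restaurants within walking distance and picks one. Kapicioglu, Rosenberg, Schapire and Jebara [12] formalized this setting as Collaborative Local Ranking (CLR). For $m$ users and $n$ items, they proved that $\tilde O(r(m+n)/\epsilon^2)$ examples suffice to come within $\epsilon$ of the best rank-$r$ matrix in local ranking loss.

That guarantee requires minimizing the empirical loss. Their algorithm applies alternating minimization to a surrogate, and it is not known to reach a good hypothesis. Geography also plays little part in their analysis, where it affects only a logarithmic factor.

Other efficient methods leave this gap open. Park et al. [16] and Negahban et al. [15] analyzed convex estimators under parametric choice models and conditions on the sampling distribution. Hazan, Kale and Shalev-Shwartz [11] gave distribution-free algorithms for learning one ranking and for predicting the entries of a matrix. Applied to each user, their results require about $mn$ examples. Applied to the matrix of users against item pairs, they require about $m+n^2$.

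We ask which kinds of regions allow an efficient learner to succeed with nearly linearly many examples. Call two items Delaunay neighbors if some region contains them and no other item. Let $\delta\in[1,2]$ be the growth exponent of the largest possible number of such pairs. Disks and travel-time balls in planar road networks have $\delta=1$. Axis-parallel rectangles and balls in $\mathbb R^3$ have $\delta=2$. Our results are as follows.

- **Sparse geometries are easy.** For disks of arbitrary radii, a polynomial-time algorithm has regret $\tilde O(\sqrt{r(m+n)T})$ on every sequence of $T$ choices. It competes with all bounded rank-$r$ matrices of pairwise preferences, although these have on the order of $rn^2$ parameters. With nearly linearly many examples, it also competes with all score matrices of rank two, and with those of any fixed rank and angular margin.
- **Every other geometry is hard.** Assuming that noisy XOR is hard, efficient learners need $n^{(1+\delta)/2-o(1)}$ examples for infinitely many $m=n$, already at rank one.
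- **The exponent is exact for independent queries.** In the model of Section 5.3, $n^{(1+\delta)/2+o(1)}$ examples suffice for every geometry and every fixed rank, with no margin.

The lower bound follows the approach of Daniely, Linial and Shalev-Shwartz [7], who derived sample lower bounds from random constraint satisfaction. Barak and Moitra [5] found a related $n^{3/2}$ barrier for tensor completion. What is new in our reduction is that it works on an arbitrary comparison graph, which a statement about all geometries requires.

Section 2 defines the problem, and Section 3 counts the pairs that share a small candidate set. Section 4 reduces local ranking to binary classification. Section 5 derives and analyzes the algorithms. Section 6 proves the lower bound and states the characterization, and Section 7 lists what remains open.

## 2 Problem Formulation

In this section, we define the loss, the learners and the geometry. The users are $\mathcal U=\{1,\dots,m\}$ and the items are $\mathcal V=\{1,\dots,n\}$. An example $(u,C,i)$ consists of a user, a candidate set with $|C|\ge2$, and a chosen item $i\in C$. We write $C^i=C\setminus\{i\}$.

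A *ranker* $g$ maps each query $(u,C)$ to a possibly random ordering of $C$. Its *local ranking loss* $L_g(u,C,i)$ is the expected fraction of $C^i$ that it places above $i$. For a score matrix $M\in\mathbb R^{m\times n}$, the loss is, as in [12],

$$L_M(u,C,i)=\frac{|\{c\in C^i: M_{u,i}\le M_{u,c}\}|}{|C^i|}.$$

For a distribution $\mathcal D$ on examples, $L_g(\mathcal D)$ is the expected loss, and $\mathrm{OPT}_r$ is the least value of $L_M(\mathcal D)$ over matrices of rank at most $r$. A small generic perturbation of the factors of $M$ removes all ties without increasing the loss, so we may assume that there are none. A learner may output any efficiently computable ranker.

A *geometry* is a family of subsets, called regions, of some ground set. We assume that some region contains at least two points. The items are distinct points, and every candidate set has the form $R\cap\mathcal V$ for a region $R$.

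**Definition 1 (Delaunay exponent).** The *Delaunay graph* of a finite point set $S$ joins $i$ and $c$ if $R\cap S=\{i,c\}$ for some region $R$. Let $\mathrm{del}(n)$ be its largest number of edges over all $S$ with $|S|\le n$. Set

$$\rho=\max\Big\{1,\ \max_{s\le n}\frac{\mathrm{del}(s)}{s}\Big\},\qquad \delta=\max\Big\{1,\ \limsup_{n\to\infty}\frac{\ln \mathrm{del}(n)}{\ln n}\Big\}.$$

It follows that $\rho n\le n^{\delta+o(1)}$. We give four examples.

*Disks.* Consider two Delaunay edges with four distinct endpoints. The radical axis of their two disks separates the edges, so they do not cross. The graph is planar and $\rho\le3$.

*Road networks.* Let the regions be shortest-path balls in a planar graph with positive edge lengths. Assign each vertex to its nearest point of $S$, breaking ties by a fixed order. The cells are connected, so their adjacency graph is planar. If a ball contains exactly $i$ and $c$, then the shortest paths from its center to $i$ and $c$ stay within these two cells. The cells are therefore adjacent, and again $\rho\le3$.

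*Axis-parallel rectangles.* Take the points $(-a,a-k-1)$ and $(b,k+1-b)$ for $1\le a,b\le k$. The rectangle spanned by one point of each kind contains no third point, so $\delta=2$.

*Balls in $\mathbb R^3$.* Take the points $(a,0,0)$ and $(0,b,1)$. For each $a$ and $b$, some ball is tangent to the two lines at these points, so $\delta=2$.

## 3 A Bound on the Number of Local Pairs

In this section, we prove the only geometric fact that the algorithms use. Every pair of items may share some large candidate set, but few pairs share a small one. The proof is the sampling argument of Clarkson and Shor [6].

The *level* of a candidate set $C$ is the integer $j$ with $2^j\le|C|-1<2^{j+1}$. There are $J=\lceil\log_2n\rceil$ levels. Let $E_j$ be the set of pairs contained in some candidate set of level $j$.

**Lemma 1.** *Let $\Lambda=6\rho nJ$. Then $\sum_j2^{-j}|E_j|\le\Lambda$.*

*Proof.* Let $k=2^{j+1}$, and form $S$ by keeping each item independently with probability $1/k$. A pair in $E_j$ lies in a candidate set of size at most $k$. It becomes a Delaunay edge of $S$ if it is kept and the rest of that set is discarded. This has probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(ek^2)$.

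The expected number of Delaunay edges is at most $\rho\,\mathbb E|S|=\rho n/k$. Hence $|E_j|\le e\rho nk\le6\rho n2^j$, and we sum over $j$. □

## 4 A Reduction to Collaborative Classification

In this section, we reduce local ranking to the binary matrix classification problem of Srebro, Alon and Jaakkola [17]. The usual reduction has a column for every pair of items, whereas ours has $O(\Lambda/\epsilon)$ columns in expectation.

We first recall how to turn pairwise predictions into an ordering. The lemma is due to Ailon and Mohri [1], and we include its short proof.

**Lemma 2.** *Suppose that $P(i,c)=-P(c,i)\in[-1,1]$ for distinct $i,c\in C$. In polynomial time, one can sample an ordering of $C$ in which the expected number of items above each $i$ is $\sum_{c\in C^i}(1-P(i,c))/2$.*

*Proof.* Draw a tournament in which $i$ beats $c$, written $i\to c$, with probability $(1+P(i,c))/2$. Run QuickSort on it with uniformly random pivots. We show by induction that the expected number of items above $i$ is the number $d_i$ of items that beat $i$.

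Condition on the first pivot $w$. If $w=i$, the expectation is $d_i$. If $i\to w$, it is $d_i$ minus the number of cycles $i\to w\to c\to i$. If $w\to i$, it is $d_i$ plus the number of cycles $i\to c\to w\to i$. When we sum over $w$, each directed triangle through $i$ is subtracted once and added once. □

A *classification example* is a triple $(u,f,y)$, where $f$ belongs to a set $F$ of columns and $y=\pm1$. A classifier $\phi:\mathcal U\times F\to[-1,1]$ has error $\mathrm{err}(\phi)=\mathbb E\,(1-y\phi(u,f))/2$.

**Theorem 1.** *Let $0<\epsilon<1$. Given the list of candidate sets, one can draw in polynomial time a set $F$ with $\mathbb E|F|\le1+2\Lambda/\epsilon$, a randomized conversion of ranking examples into classification examples, and a decoder $\phi\mapsto g_\phi$ of classifiers into rankers. For every $\mathcal D$, with errors measured on the converted distribution:*

1. *For every score matrix $M$ of rank at most $r$, there is a matrix $Q$ of rank at most $r$, without zero entries, such that $\mathbb E\,\mathrm{err}(\operatorname{sign}Q)\le L_M(\mathcal D)+\epsilon/2$.*
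2. $\mathbb E\,\sup_\phi|L_{g_\phi}(\mathcal D)-\mathrm{err}(\phi)|\le\epsilon/2$.

*Proof.* At level $j$, hash the items independently and uniformly into $n_j=\lceil\epsilon2^{j-1}\rceil$ buckets. The columns are a dummy column $\star$ and all $(j,\{a,c\})$ such that $\{a,c\}\in E_j$ lies within one bucket. Lemma 1 gives the bound on $\mathbb E|F|$.

Consider an example $(u,C,i)$ of level $j$, and let $k=|C|$. The buckets divide $C$ into groups. Let $k'$ be the size of the group of $i$. If $n_j=1$, then $k'=k$. Otherwise $n_j\le\epsilon k$, and since $k'-1$ is binomial with parameters $k-1$ and $1/n_j$,

$$\mathbb E[1/k']\le n_j/k\le\epsilon. \tag{1}$$

To convert the example, pick another item $c$ uniformly from the group of $i$. Output $(u,(j,\{i,c\}),y)$, where $y=1$ exactly when $i<c$. If $k'=1$, output $(u,\star,y)$ with a uniformly random sign.

For the first claim, set $Q_{u,(j,\{a,c\})}=M_{u,a}-M_{u,c}$ for $a<c$, and set $Q_{u,\star}=M_{u,1}-M_{u,2}$. Conditioned on $k'\ge2$, the item $c$ is uniform on $C^i$ by symmetry. By (1), the case $k'=1$ adds at most $\epsilon/2$ to the expected error.

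To decode, order each group by applying Lemma 2 to the values of $\phi$. Draw an independent uniform $\xi\in[0,1)$ for each group. An item with $a$ items above it in a group of size $s$ receives the key $(a+\xi)/s$. Rank $C$ by key, with the smallest key on top.

Suppose that $i$ has key $x=(a+\xi)/k'$. In expectation, any other group has a fraction $x$ of its keys below $x$. So the expected number of items above $i$ is $a+x(k-k')=kx-\xi$. Let $\omega$ be the error of $\phi$ on the conversion of this example. Lemma 2 gives $\mathbb Ea=\omega(k'-1)$, and therefore

$$L_{g_\phi}(u,C,i)=\frac12+\Big(\omega-\frac12\Big)\frac{k(k'-1)}{(k-1)k'}.$$

The last fraction lies in $[1-1/k',1]$ and equals $1$ when $k'=k$. Thus the loss differs from $\omega$ by at most $1/(2k')$ for every $\phi$, and it equals $\omega$ when $n_j=1$. The second claim follows from (1). □

Conversely, classification is the special case of ranking with disks in which the items form well-separated pairs. So for disks, at every rank, the two problems reduce to each other, with $n$ growing to $O_\epsilon(n\log n)$. Kapicioglu et al. [12] observed that their generalization bounds nearly agree. Theorem 1 shows that their computational difficulty does too.

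## 5 Algorithms

### 5.1 Derivation

In this subsection, we derive an algorithm for arbitrary data. It keeps the whole candidate set, which gives a better dependence on $\epsilon$ than Theorem 1.

**Definition 2 (Preference matrix).** A *preference matrix* assigns a real number $P_u(i,c)=-P_u(c,i)$ to each user and each pair of distinct items. It has *max-norm at most $\beta$* if $P_u(i,c)=\langle U_u,W_{ic}\rangle$ for vectors $U_u$ and $W_{ic}=-W_{ci}$ of squared length at most $\beta$. With $h(x)=\max(0,1-x)$, its loss is

$$H_P(u,C,i)=\frac1{2|C^i|}\sum_{c\in C^i}h\big(P_u(i,c)\big).$$

We do not require transitivity. If the entries lie in $[-1,1]$, then $H_P$ is exactly the local ranking loss of the ranker given by Lemma 2. In particular, $H_P=L_M$ when $P_u(i,c)=\operatorname{sign}(M_{u,i}-M_{u,c})$.

The generalization proof in [12] replaces each candidate set by one random pair. We instead exploit the average over $C^i$. A set of level $j$ spreads its gradient over about $2^j$ pairs, so the gradient has squared length at most about $2^{-j}$. This lets us charge each such pair only $2^{-j}$ in the regularizer. By Lemma 1, the total charge is at most $\Lambda$.

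We work in dimension $N=m+J\binom n2$, with a basis vector $\mathbf e_u$ for each user and $\mathbf e_{j,\{i,c\}}$ for each level and pair. Define $\mathbf b_{j,i,c}=\pm2^{j/2}\mathbf e_{j,\{i,c\}}$, with the plus sign when $i<c$. Algorithm 1 is matrix exponentiated gradient [19], as used in [11], with the second-order correction of Steinhardt and Liang [18].

**Algorithm 1** Level-weighted exponentiated gradient for local ranking.

*Input:* the horizon $T$ and the number $\Lambda$.

1. Set $B=m+\Lambda$, $\ell=\ln(eNBT)$, $\eta=\min\{1,\sqrt{B\ell/T}\}$ and $\Theta_1=-(\ln N)I$.
2. For $t=1,\dots,T$:
   - Receive a query $(u,C)$ of level $j$, and let $Y_t=\exp(\Theta_t)$.
   - Compute $\hat P(a,c)=\mathbf e_u^\top Y_t\mathbf b_{j,a,c}$ for distinct $a,c\in C$.
   - Clip these values to $[-1,1]$ and order $C$ by Lemma 2. This defines the ranker $g_t$.
   - Receive $i$, and let $z=|C^i|^{-1}\sum_{c\in C^i:\,\hat P(i,c)<1}\mathbf b_{j,i,c}$.
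   - Set $A_t=\frac12(\mathbf e_uz^\top+z\mathbf e_u^\top)$ and $\Theta_{t+1}=\Theta_t+\eta A_t-\eta^2A_t^2$.

Each round takes polynomial time. The algorithm never uses the positions of the items.

### 5.2 Analysis

In this subsection, we bound the regret of Algorithm 1 and apply the bound to low-rank competitors.

**Theorem 2.** *For every sequence of examples, every $\beta\ge1$ and every preference matrix $P$ of max-norm at most $\beta$,*

$$\sum_{t=1}^TL_{g_t}(u_t,C_t,i_t)\le\sum_{t=1}^TH_P(u_t,C_t,i_t)+\beta\sqrt{(m+\Lambda)\,T\,\ell}.$$

*Proof.* The left side is at most $T$, so we may assume that $\beta\le T$ and $B\ell\le T$.

Assign the vector $U_u$ to coordinate $u$. For $i<c$, assign $2^{-j/2}W_{ic}$ to coordinate $(j,\{i,c\})$ if $\{i,c\}\in E_j$, and assign zero otherwise. Let $Z$ be the Gram matrix of these vectors. Then $\mathbf e_u^\top Z\mathbf b_{j,i,c}=P_u(i,c)$ on $E_j$, and Lemma 1 gives $\operatorname{tr}Z\le\tau:=\beta B$.

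The clipped value $\bar x$ of any real $x$ satisfies $1-\bar x\le h(x)$. By Lemma 2 and the convexity of $h$, in round $t$ we have

$$L_{g_t}-H_P\le\frac1{2|C^i|}\sum_{c:\,\hat P(i,c)<1}\big(P_u(i,c)-\hat P(i,c)\big)=\tfrac12\langle Z-Y_t,A_t\rangle. \tag{2}$$

The vector $z$ is orthogonal to $\mathbf e_u$, and $\|z\|^2\le2^j/|C^i|\le1$. Hence $A_t$ has spectral norm at most $1/2$, and

$$A_t^2=\tfrac14\big(\|z\|^2\mathbf e_u\mathbf e_u^\top+zz^\top\big).$$

Also, $z^\top Zz$ is the squared length of $|C^i|^{-1}\sum_{c:\,\hat P(i,c)<1}W_{ic}$, which is at most $\beta$. It follows that

$$\langle Z,A_t^2\rangle\le\beta/2. \tag{3}$$

We use the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, together with $e^{x-x^2}\le1+x$ for $|x|\le1/2$. They give $\operatorname{tr}Y_{t+1}\le\operatorname{tr}Y_t+\eta\langle Y_t,A_t\rangle$, so

$$\operatorname{tr}Y_{T+1}\le1+\eta\sum_t\langle Y_t,A_t\rangle.$$

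For a lower bound, work in an eigenbasis of $Z$. Jensen's inequality gives $(e^\Theta)_{aa}\ge e^{\Theta_{aa}}$, and $e^\theta\ge\theta\lambda-\lambda\ln\lambda$ for every $\lambda\ge0$. Therefore $\operatorname{tr}e^\Theta\ge\langle\Theta,Z\rangle-\tau\ln\tau$. Taking $\Theta=\Theta_{T+1}$ and using (3),

$$\operatorname{tr}Y_{T+1}\ge\eta\sum_t\langle Z,A_t\rangle-\frac{\eta^2\beta T}2-\tau\ln(N\tau).$$

Since $1+\tau\ln(N\tau)\le\beta B\ell$, the two bounds yield

$$\sum_t\langle Z-Y_t,A_t\rangle\le\frac{\beta B\ell}\eta+\frac{\eta\beta T}2=\frac32\beta\sqrt{B\ell T}.$$

Summing (2) completes the proof. The spare factor of $3/4$ absorbs an error of $1/(2T)$ in each computed value of $\hat P$, so finite precision suffices. □

Given $d$ independent examples, we run the algorithm with $T=d$ and output a uniformly random iterate $g$. Each $g_t$ is independent of example $t$, so

$$\mathbb E\,L_g(\mathcal D)\le H_P(\mathcal D)+\beta\sqrt{(m+\Lambda)\ell/d}.$$

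**Corollary 1.** *For every distribution, a polynomial-time learner comes within $\epsilon$ in expectation of each of the following.*

- *(a) Every preference matrix of rank at most $r$ with entries in $[-1,1]$, using $\tilde O(r(m+\rho n)/\epsilon^2)$ examples.*
- *(b) Every score matrix of rank at most two, using $\tilde O((m+\rho n)/\epsilon^2)$ examples.*
- *(c) Every score matrix $UV^\top$ with $r$ factors at margin $\gamma\in(0,1)$, using $\tilde O((3/\gamma)^r(m+\rho n)/\epsilon^2)$ examples. Here the competitor is charged for $c$ unless $\langle U_u,V_i-V_c\rangle>\gamma\|U_u\|\,\|V_i-V_c\|$.*

*Proof.* (a) A matrix of rank $r$ with entries in $[-1,1]$ has max-norm at most $\sqrt r$ [14].

(b) Sort the user vectors by angle. For each pair of items, the column of signs is $\pm(2\cdot\mathbf 1_I-1)$ for an interval $I$ of users. Represent each user by the indicator vector of the dyadic intervals that contain it. Every interval is a disjoint union of $O(\log2m)$ dyadic intervals, so the max-norm is $O(\log2m)$.

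(c) Round the direction of each $U_u$ to a $\gamma$-net of the unit sphere with at most $(3/\gamma)^r$ points. Every comparison that has margin keeps its sign. The resulting matrix of signs has at most $(3/\gamma)^r$ distinct rows, so (a) applies. □

For disks, (a) has the rate of the bound in [12], up to logarithms, for a class that includes any $r$ types of users with arbitrary and possibly cyclic preferences. Theorem 2 also applies to $P_u(i,c)=\langle U_u,V_i-V_c\rangle$ with bounded factors. In that case $H_P$ is half of the hinge term in the CLR objective.

### 5.3 Independent Queries

In this subsection, we improve the dependence on $\rho$ and remove the margin for a natural class of distributions. We say that $\mathcal D$ has *independent queries with skew $\kappa$* if two conditions hold:

- The user $u\sim p$ and the candidate set $C\sim\nu$ are independent, and the learner is given $p$ and $\nu$ explicitly.
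- The choice probabilities satisfy $\Pr(i\mid u,C)\le\kappa/|C|$.

The choices are otherwise arbitrary. The second condition holds for logit models with bounded utilities, and it is automatic when $|C|\le\kappa$.

We use three published results.

- **Packing [10].** Under any probability measure, a class of sign functions of VC dimension at most $r$ has at most $e(r+1)(2e/\epsilon)^r$ members such that every member disagrees with one of them with probability at most $\epsilon$.
- **Bilinear maximization [3].** Given a real bilinear form, a randomized polynomial-time algorithm finds, with high probability, sign vectors that attain at least half of its maximum over sign vectors.
- **Learning one order [11].** A polynomial-time algorithm predicts the outcomes of up to $T$ comparisons among $n$ items with expected regret $O(\sqrt{nT\log^3n})$ against the best total order.

**Theorem 3.** *Fix $r$, $\kappa$ and $\epsilon$. For independent queries with skew $\kappa$, a polynomial-time learner achieves expected loss at most $\mathrm{OPT}_r+\epsilon$ from $\tilde O(m+n+\sqrt{m\rho n})$ examples.*

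*Proof.* It suffices to obtain excess loss $O(\epsilon)$ when $m+n$ is large. We cluster the users by means of examples that fall in the same column, an idea familiar from bipartite block models [8]. We then learn one order for each cluster.

*Step 1: making the columns uniform.* Apply Theorem 1 to the support of $\nu$. By Markov's inequality, $|F|=O(\Lambda/\epsilon^2)$ except with probability $\epsilon$. Fix such an outcome.

Let $q$ be the law of the column when $C\sim\nu$ and $i$ is uniform in $C$. The learner can compute $q$, and the true law satisfies $\Pr(u,f)\le\kappa p(u)q(f)$. Put $L=\lceil\ln(m+n)\rceil$ and $D_1=|F|+mL^4$. Split each column $f$ into $\lceil D_1q(f)\rceil$ *slots*, and send each example to a uniformly random slot of its column. The number $D$ of slots lies in $[D_1,2D_1]$, and $\Pr(u,s)\le2\kappa p(u)/D$ for each slot $s$.

Consequently, there is a function $G$ with $|G|\le2\kappa$ such that every classifier on slots satisfies

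$$\mathbb E[y\,\phi]=\mathbb E_{u\sim p}\,\mathbb E_s\,G(u,s)\phi(u,s),$$

where $s$ is uniform on the right side. For $x,x'\in\mathbb R^m$, define

$$G_x(s)=\mathbb E_{u\sim p}\,G(u,s)x_u,\qquad K[x,x']=\mathbb E_s\,G_x(s)G_{x'}(s).$$

*Step 2: estimating $K$.* Let $\alpha>0$ be a small constant, chosen in Step 4, and let $d=L^2\sqrt{mD}\le D$. Draw two independent samples whose sizes are Poisson with mean $d$. Both sizes are at most $2d$ with probability $1-o(1)$.

Let $X_s(x)$ be the sum of $yx_u$ over the examples of the first sample in slot $s$, and define $X'_s(x')$ from the second sample in the same way. Set

$$\hat K[x,x']=\frac D{d^2}\sum_sX_s(x)X'_s(x'),$$

omitting any slot with more than $L$ examples in either sample.

Fix sign vectors $x,x'$. Without the omission, the estimate is unbiased. The slot counts are independent Poisson variables with means at most $\lambda=2\kappa d/D\le2\kappa$. The omission changes the mean of each term by at most $2\lambda^2\Pr[\mathrm{Poisson}(2\kappa)\ge L]$, so it changes the mean of $\hat K$ by $o(1)$.

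The terms are independent, bounded by $L^2$ in absolute value, and have second moments at most $L^2\lambda^2$. By Bernstein's inequality, $\hat K[x,x']$ deviates from its mean by more than $\alpha/2$ with probability at most

$$2\exp\big(-\Omega(d^2/(DL^2))\big)=2\exp\big(-\Omega(mL^2)\big).$$

Take a union bound over the $4^m$ pairs of sign vectors. By bilinearity, with probability $1-o(1)$,

$$|\hat K[x,x']-K[x,x']|\le\alpha\qquad\text{for all }x,x'\in[-1,1]^m. \tag{4}$$

*Step 3: clustering the users.* We use the refinement argument of Frieze and Kannan [9]. Given a partition $\Pi$ of the users, let $\bar x$ replace $x$ by its $p$-average on each cell. Start with a single cell, and apply bilinear maximization to $\hat K[x-\bar x,x'-\bar x']$. If the value found is at least $5\alpha$, refine $\Pi$ by the signs of $x$ and $x'$ and repeat. Otherwise, stop.

To bound the number of rounds, view $K$ as the kernel $\mathbb E_sG(u,s)G(u',s)$ in $L^2(p\times p)$. Let $K_\Pi$ be its average over products of cells. Suppose that $\Pi$ is refined to $\Pi'$, and let $w=(x-\bar x)\otimes(x'-\bar x')$. Then $\|w\|_2\le1$, and (4) gives $\langle K,w\rangle\ge5\alpha-4\alpha=\alpha$.

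The function $w$ is constant on products of cells of $\Pi'$ and is orthogonal to $K_\Pi$. Hence $\|K_{\Pi'}-K_\Pi\|_2\ge\alpha$, and $\|K_\Pi\|_2^2$ increases by at least $\alpha^2$. It never exceeds $16\kappa^4$, so the numbers of rounds and cells are bounded by constants. At termination the maximum of the empirical form is below $10\alpha$, and (4) gives

$$\mathbb E_s\,G_{x-\bar x}(s)^2\le14\alpha\qquad\text{for all }x\in[-1,1]^m. \tag{5}$$

*Step 4: one order per cell suffices.* Let $M$ attain $\mathrm{OPT}_r$, and let $Q$ be as in Theorem 1. The rows of $\operatorname{sign}Q$ are given by homogeneous halfspaces in $\mathbb R^r$, so they have VC dimension at most $r$. By packing, there are rows $\phi_1,\dots,\phi_t$ such that every row differs from one of them on at most an $\epsilon/\kappa$ fraction of the slots. Here $t$ is bounded in terms of $r,\kappa,\epsilon$, so we can choose $\alpha$ in advance with $t\sqrt{14\alpha}\le\epsilon$.

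Let $x^{(a)}$ indicate the users assigned to $\phi_a$. By (5) and the Cauchy–Schwarz inequality,

$$\mathbb E[y\operatorname{sign}Q]\le\sum_a\mathbb E_s\,\phi_a(s)G_{x^{(a)}}(s)+4\epsilon\le\sum_a\mathbb E_s\,\phi_a(s)G_{\bar x^{(a)}}(s)+5\epsilon.$$

The last sum is the correlation of $y$ with the classifier $\sum_a\bar x^{(a)}_u\phi_a$. On each cell, this classifier is a fixed mixture of total orders. So some choice of one total order per cell does at least as well.

Finally, run one copy of the algorithm of [11] for each cell on a total of $O(n\log^3n)$ fresh examples, skipping the dummy column, and take a random iterate. Its expected error is at most $\mathrm{err}(\operatorname{sign}Q)+O(\epsilon)$. Theorem 1 decodes it into the required ranker. The total number of examples is $O(d+n\log^3n)=\tilde O(m+n+\sqrt{m\rho n})$. □

## 6 A Lower Bound for Every Geometry

In this section, we show that the square root in Theorem 3 is necessary on every comparison graph.

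A *noisy $k$-XOR sample* for a secret sign vector consists of a uniformly random set of $k$ coordinates and their product, negated independently with probability $1/10$. In a *null sample*, the sign is uniform and independent of the set.

**Assumption 1.** For every $\theta<1/2$ and every sufficiently large constant $k$, polynomial-size circuits have advantage $o(1)$ in distinguishing $N^{\theta k}$ noisy $k$-XOR samples, for a uniform secret of length $N$, from the same number of null samples.

This is a form of the sparse LPN assumption, which goes back to Alekhnovich [2]. The known polynomial-time attacks at constant noise need about $N^{k/2}$ samples [4], and sum-of-squares lower bounds match that exponent [13].

**Theorem 4.** *Suppose that Assumption 1 holds, and fix $0<\zeta<1/2$. For each of infinitely many $n$, take any graph with at most $n$ vertices and $D$ edges, and any $m$ with $n\le mD\le n^{O(1)}$. Consider distributions with at most $m$ users whose candidate sets are edges of the graph and for which $\mathrm{OPT}_1\le0.3$. No polynomial-time learner achieves expected loss at most $0.4$ on all of them from $(mD)^{1/2-\zeta}$ examples. This holds even for independent queries with skew $2$.*

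*Proof.* We label users and items by tuples of XOR variables, so that a random user and a random edge together look like a random equation. Grouping variables into tuples is standard [8]. The additional step is to hash one side of the graph.

*Labeling the graph.* Pass to a bipartite subgraph with at least $D/2$ edges, and group its left vertices by degree into dyadic ranges. Some range $[\Delta,2\Delta)$ contains $n_1$ left vertices with

$$\frac D{4\log_2(2n)}\le n_1\Delta\le D.$$

Let $k_1$ be a large constant and let $N=\lceil(mD)^{1/k_1}\rceil$. Let $a,b,c$ be the largest integers with $N^a\le m$, $N^b\le n_1$ and $N^c\le\Delta$, and put $k=a+b+c$. For large $n$ we have $N^k\le mD\le N^{k_1}$ and $N^{k+3}>mn_1\Delta\ge N^{k_1-1}$. Thus $k_1-3\le k\le k_1$, and we pass to a subsequence on which $k$ is constant.

Label $N^a$ users bijectively by $[N]^a$, and label $N^b$ of the $n_1$ left vertices bijectively by $[N]^b$. Give every right vertex an independent uniform label in $[N]^c$. Call a pair in $[N]^b\times[N]^c$ *covered* if the endpoints of some edge carry these labels. Each pair is covered with probability at least $1-(1-N^{-c})^\Delta\ge1-1/e$. Fix a labeling that covers at least half of the pairs, and select one edge for each covered pair.

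*Producing examples.* Take $k$-XOR samples on $kN$ variables, divided into $k$ blocks of size $N$. Keep a sample if it has one variable in each block and its last $b+c$ indices form a covered pair. Each sample is kept with probability at least $k!/(2k^k)$.

A kept sample specifies a uniform labeled user $u$, an independent uniform selected edge with left end $i$ and right end $j$, and a sign $y$. Output $(u,\{i,j\},i)$ if $y=1$, and $(u,\{i,j\},j)$ otherwise. The queries are independent, their law is known, and the skew is at most $2$.

*The planted case.* Fix the secret. Let $s_u$, $x_i$ and $z_j$ be the products of the secret bits in the three labels, so that $\mathbb E[y\mid u,i,j]=0.8\,s_ux_iz_j$. For signs $\sigma,\sigma'$, give the left items the values $v_i=\sigma x_i$ and the right items the values $v_j=1-\sigma'z_j$. Then

$$\operatorname{sign}(v_i-v_j)=\tfrac12\big(\sigma\sigma'x_iz_j+\sigma x_i+\sigma'z_j-1\big).$$

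Consider the rank-one matrix $M_{u,w}=\sigma\sigma's_uv_w$. Averaged over the four choices of $\sigma,\sigma'$, the sign of $M_{u,i}-M_{u,j}$ equals $s_ux_iz_j/2$. So for some choice its correlation with $y$ is at least $0.4$, which gives $\mathrm{OPT}_1\le0.3$.

*The distinguisher.* Train the supposed learner on $d\le(mD)^{1/2-\zeta}$ examples and test it on one more. In the planted case it errs with probability at most $0.4$. In the null case it errs with probability $1/2$.

Let $\theta=(1-\zeta)/2$. If $k_1$ is large enough, then $d\le N^{(k+3)(1/2-\zeta)}=o(N^{\theta k})$. Thus $N^{\theta k}$ XOR samples supply enough examples with probability $1-o(1)$. With the graph and its labels hardwired, the test is a circuit of size polynomial in $N$ with advantage at least $0.1-o(1)$. This contradicts Assumption 1. □

We can now state the characterization. Consider instances with at most $n$ users and at most $n$ items. The *polynomial-time sample exponent* is the infimum of all $\theta$ such that an efficient learner needs only $O(n^\theta)$ examples.

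**Corollary 2.** *Suppose that Assumption 1 holds. Fix any geometry and any excess loss $0<\epsilon\le1/10$.*

1. *For arbitrary distributions and any of the classes in Corollary 1, with $r$ and $\gamma$ fixed, polynomial-time learning from $n^{1+o(1)}$ examples is possible if and only if $\delta=1$.*
2. *For independent queries with any fixed skew $\kappa\ge2$, and all score matrices of rank at most any fixed $r\ge1$, the polynomial-time sample exponent is exactly $(1+\delta)/2$.*

*Proof.* The upper bounds are Corollary 1 and Theorem 3, with $\rho n\le n^{\delta+o(1)}$. If $\delta>1$, apply Theorem 4 with $m=n$ to Delaunay graphs with $n^{\delta-o(1)}$ edges. The rank-one competitor in its proof has every margin $\gamma<1$, and its signs form a rank-one preference matrix. So it belongs to each class with the same loss.

If $\delta=1$, the exponent cannot be smaller than $1$, because each of the $n$ users may have an independent preference on a single pair of items. □

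## 7 Conclusion

We have shown that the Delaunay graph of the regions governs efficient collaborative local ranking. At fixed rank, nearly linearly many examples are statistically sufficient in every geometry [12]. For the classes studied here, efficient learners match this for disks and road networks. Under the noisy XOR assumption, they cannot match it for rectangles or any other geometry with $\delta>1$.

Three limitations remain. First, for arbitrary distributions and score matrices of rank at least three, our algorithm needs a margin. For disks, Theorem 1 shows that removing it is equivalent to the corresponding problem for binary matrix classification, which we do not solve. Second, for arbitrary distributions and $\delta>1$, we locate the exponent only between $(1+\delta)/2$ and $\delta$. Third, the constants in Corollary 1(c) and Theorem 3 grow rapidly with the rank, and our updates are much more expensive than the stochastic gradient steps of CLR.
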